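\documentclass[graybox]{svmult}

\usepackage{amsmath}
\usepackage{newtxtext}
\usepackage{newtxmath}

\begin{document}

\title*{A short proof that stitching generates from the Strauss process}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\abstract{Acceptance rejection stitching is a recursive method of Huber for sampling from the Strauss process and other penalty densities. His main result is that the method terminates with probability 1 and has exactly the target distribution, however the space is partitioned. Here both statements are obtained from one inequality, proved by reading the algorithm once from its last line to its first. No case analysis or general theorem on perfect simulation is needed. The inequality also bounds the mean number of draws by $2/p - 1$, where $1/p$ is the mean for basic acceptance rejection. This bound is sharp.}

\section{Introduction}
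\label{SEC:intro}

The \emph{Strauss process}~\cite{strauss1975} models points that repel one another. Let $S \subset \mathbb{R}^d$ have finite Lebesgue measure $|S|$, and let $\mu_S$ be the distribution of a Poisson point process of rate $\lambda$ on $S$. For a finite set $x \subset S$, let $k_r(x)$ count the pairs in $x$ at distance at most $r$. Given $\gamma \in [0,1]$, the process has unnormalized density
\[
h_S(x) = \gamma^{k_r(x)}
\]
with respect to $\mu_S$, where $0^0 = 1$.

Since $h_S \leq 1$, \emph{acceptance rejection} (AR)~\cite{vonneumann1951} applies: draw $X$ from $\mu_S$, keep it with probability $h_S(X)$, and repeat until a draw is kept. Each attempt succeeds with probability $p = \int h_S \, d\mu_S$, which is usually tiny. Exact alternatives include dominated coupling from the past~\cite{kendallm2000}, birth-death-swap chains~\cite{huber2012}, and, for $\gamma = 0$, partial rejection sampling~\cite{guoj2021}.

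\emph{Stitching}, introduced by Huber~\cite{huber2020}, responds to a rejection by cutting $S$ in two, sampling each part recursively, and testing only the interactions across the cut. One call can create three more, so termination is not obvious. Lemmas 3 and 4 of~\cite{huber2020} state that for $p > 0$ the method terminates with probability 1 and is exact, for any choice of partitions. The proof there, the only earlier one known to us, has three stages.
\begin{itemize}
\item A recurrence for the worst case mean number of draws is used to bound that mean when $p \geq 3/4$.
\item An induction over decreasing thresholds for $p$, with three cases at each step, extends finiteness to all $p > 0$.
\item The algorithm is checked to be exact when its recursive calls are replaced by exact oracles. The Fundamental Theorem of Perfect Simulation~\cite{huber2015,huber2019} then turns termination into exactness.
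\end{itemize}

The recurrence in the first stage already treats the outputs of recursive calls as correctly distributed, which suggests proving termination and exactness together. That is done in this work. Charge the algorithm 1 for each draw and a fee $f(W) \geq 0$ for its output $W$. A single induction shows that the mean total cost is at most
\[
\frac{2}{p} - 1 + \int f \, d\pi,
\]
where $\pi$ is the target distribution. A zero fee gives termination, and a large fee gives exactness.

The algorithm, the factorization $p = p_1 p_2 p_3$ used below, and the idea of counting draws recursively are from~\cite{huber2020}. Carrying a running time plus a final cost backward through a program is the method of Kaminski, Katoen, Matheja, and Olmedo~\cite{kaminskikmo2016,olmedokkm2016}. Truncating a recursion is standard, and appears in both~\cite{huber2019} and~\cite{olmedokkm2016}. The contribution here is the explicit bound above, which reproduces itself under stitching. No result of those papers is assumed.

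Section~\ref{SEC:stitch} gives the algorithm and the whole proof of the main theorem. Section~\ref{SEC:practice} treats the variant with a base case and two examples, and Section~\ref{SEC:conclusion} concludes.

\section{Stitching and its cost}
\label{SEC:stitch}

The setting is the general one of~\cite{huber2020}. Each region $S$ has a reference probability measure $\mu_S$ on its configurations and a measurable density $h_S$ with values in $[0,1]$. Every partition $(S_1, S_2)$ of a region $S$ that the algorithm may use has two properties.
\begin{enumerate}
\item[(a)] The union of independent draws from $\mu_{S_1}$ and $\mu_{S_2}$ is a draw from $\mu_S$.
\item[(b)] There is a measurable $g = h_{S_1,S_2}$ with values in $[0,1]$ such that
\[
h_S(x_1 \cup x_2) = h_{S_1}(x_1) \, h_{S_2}(x_2) \, g(x_1, x_2).
\]
\end{enumerate}
Property (a), the independence property of Poisson processes, is used implicitly in~\cite{huber2020}.

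\begin{programcode}{$\texttt{AR-stitch}(S)$}

1. Draw $X$ from $\mu_S$. With probability $h_S(X)$, return $X$.

2. Choose a partition $(S_1, S_2)$ of $S$.

3. Set $X_1 \leftarrow \texttt{AR-stitch}(S_1)$, and then $X_2 \leftarrow \texttt{AR-stitch}(S_2)$.

4. Generate a uniform $U$ on $[0,1]$.

5. If $U \leq h_{S_1,S_2}(X_1, X_2)$, return $X_1 \cup X_2$.

6. Return $\texttt{AR-stitch}(S)$.

\end{programcode}

Lines 1 and 4 always use fresh randomness. Line 2 may follow any measurable rule, which can be random and can depend on the entire past of the run. A \emph{draw} means an execution of line 1. Let $N \in \{1, 2, \ldots, \infty\}$ be the total number of draws, including those in recursive calls. Each call executes its own line 1 once, so the algorithm terminates exactly when $N < \infty$. In that event, let $W$ be its output.

Suppose $p = \int h_S \, d\mu_S > 0$. The target distribution is $d\pi = h_S \, d\mu_S / p$. Write $\pi(f) = \int f \, d\pi$. Given a partition, define $p_i$ and $\pi_i$ in the same way for $S_i$. This is possible because (a) and (b) give $p_1 p_2 \geq p > 0$. Set $p_3 = p/(p_1 p_2)$, so that $p \leq p_3 \leq 1$.

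Two facts are needed. First, by (a) and (b), every bounded measurable $f$ satisfies
\begin{equation}
\label{EQ:stitch}
\iint f(x_1 \cup x_2) \, g(x_1, x_2) \, d\pi_1(x_1) \, d\pi_2(x_2)
= \frac{1}{p_1 p_2} \int f \, h_S \, d\mu_S = p_3 \, \pi(f).
\end{equation}
In particular, $\iint g \, d\pi_1 \, d\pi_2 = p_3$. Second, expanding $(1/p_1 - 1)(1/p_2 - 1) \geq 0$ gives
\begin{equation}
\label{EQ:add}
\frac{1}{p_1} + \frac{1}{p_2} - 1 \leq \frac{1}{p_1 p_2} = \frac{p_3}{p}.
\end{equation}

\subsection{Reading the algorithm backward}

Give the run a budget of $n$ draws. It pays 1 for each draw and $f(W)$ for its final output. If it attempts draw number $n+1$, the whole run is stopped and nothing more is paid. With $\mathbb{I}$ the indicator function, the total cost is $\min(N,n) + f(W)\mathbb{I}(N \leq n)$.

\begin{lemma}
\label{LEM:cost}
For every integer $n \geq 0$, every region $S$ with $p > 0$, every partition rule, and every bounded measurable $f \geq 0$,
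\[
\mathbb{E}\big[\min(N, n) + f(W) \, \mathbb{I}(N \leq n)\big] \leq \frac{2}{p} - 1 + \pi(f).
\]
\end{lemma}

\begin{proof}
Use strong induction on $n$. For $n = 0$ the cost is zero, so let $n \geq 1$, and put $c = 2/p + \pi(f)$.

At any moment, call the conditional mean of all future payments, given the past, the \emph{remaining cost}. Given the past, a recursive call is a run with a known region, a known partition rule, and a budget less than $n$. So the induction hypothesis applies to it. As its fee we may use any bounded measurable function of its output that bounds the remaining cost after it returns. Now go through the top call in reverse.

\emph{Before line 6.} By the induction hypothesis, the remaining cost is at most $c - 1 \leq c$.

\emph{Before line 4.} If $X_1 = x_1$ and $X_2 = x_2$, the remaining cost is therefore at most
\[
F(x_1, x_2) = g(x_1, x_2) \, f(x_1 \cup x_2) + (1 - g(x_1, x_2)) \, c.
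\]

\emph{Before line 3.} Apply the induction hypothesis to the call on $S_2$ with fee $F(x_1, \cdot)$. Between the two calls, the remaining cost is thus at most $2/p_2 - 1 + \pi_2(F(x_1, \cdot))$. Use this function of $x_1$ as the fee for the call on $S_1$. By~\eqref{EQ:stitch} and~\eqref{EQ:add}, the remaining cost before line 3 is at most
\begin{align*}
\Big(\frac{2}{p_1} - 1\Big) + \Big(\frac{2}{p_2} - 1\Big) + \iint F \, d\pi_1 \, d\pi_2
&\leq \frac{2 p_3}{p} + p_3 \, \pi(f) + (1 - p_3) \, c \\
&= c.
\end{align*}
This bound is the same for every partition, so it also holds before line 2.

\emph{Before line 1.} The draw costs 1, acceptance contributes $\int f \, h_S \, d\mu_S = p \, \pi(f)$, and rejection has probability $1 - p$. Since $pc = 2 + p \, \pi(f)$, the mean total cost is at most
\[
1 + p \, \pi(f) + (1 - p) \, c = c - 1,
\]
as claimed.
\end{proof}

\begin{theorem}
\label{THM:main}
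If $p > 0$, then for every partition rule, $\texttt{AR-stitch}(S)$ terminates with probability 1, and its output has unnormalized density $h_S$ with respect to $\mu_S$. Moreover, $\mathbb{E}[N] \leq 2/p - 1$.
\end{theorem}

\begin{proof}
Take $f = 0$ in Lemma~\ref{LEM:cost} and let $n \to \infty$. Monotone convergence gives $\mathbb{E}[N] \leq 2/p - 1$, so $N$ is finite with probability 1.

For a measurable set $A$, take $f(x) = n \, \mathbb{I}(x \in A)$ and divide by $n$ to get
\[
\mathbb{P}(W \in A, \, N \leq n) \leq \pi(A) + \frac{2}{pn}.
\]
Letting $n \to \infty$ gives $\mathbb{P}(W \in A) \leq \pi(A)$. The same bound for the complement of $A$ forces equality.
\end{proof}

\subsection{When the bound is attained}

For the Strauss process, let line 2 always take $S_2$ to be a single point. Then $p_1 = p$ and $p_2 = p_3 = 1$. Every rejection leads to a new attempt on $S_1$ with success probability $p$, and to one draw on $S_2$, which is accepted. Hence $N = 2G - 1$ with $G$ geometric of mean $1/p$, and $\mathbb{E}[N] = 2/p - 1$. So no smaller bound holds for all partition rules. The speedups reported in~\cite{huber2020} come from well chosen partitions, and a worst case bound does not measure them.

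\section{Stitching in applications}
\label{SEC:practice}

The version implemented in~\cite{huber2020} declares some regions to be \emph{easy}, and draws from the reference measure only on those.

\begin{programcode}{$\texttt{AR-stitch-base}(S)$}

1. If $S$ is easy, run basic AR on $S$ and return the result.

2--6. Proceed as in $\texttt{AR-stitch}$, making all recursive calls to $\texttt{AR-stitch-base}$.

\end{programcode}

Lemma 5 of~\cite{huber2020} asserts termination and exactness for this version. A condition is implicit there: the cuts must eventually produce easy regions, or no draw would ever be made. With that condition spelled out, the result needs only~\eqref{EQ:stitch}. Fix the family of partitions that line 2 is permitted to use. A \emph{part} of a region is either piece of one of its permitted partitions.

\begin{lemma}
\label{LEM:base}
Suppose $p > 0$, and there is no infinite sequence $S = B_0, B_1, \ldots$ of regions, none of them easy, with each $B_{j+1}$ a part of $B_j$. Then $\texttt{AR-stitch-base}(S)$ terminates with probability 1, and its output has distribution $\pi$.
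\end{lemma}

\begin{proof}
Call a region \emph{good} if the conclusion holds for it under every rule using permitted partitions. Consider a region with $p > 0$ that is easy or has only good parts. A call on it is a sequence of rounds, each finite with probability 1. A round is one AR attempt if the region is easy, and one pass through lines 2--5 otherwise.

Given the past and any partition just chosen, a round returns a state in $A$ with probability $q \, \pi(A)$. Here $q = p$ for an AR attempt, and $q = p_3 \geq p$ otherwise, by~\eqref{EQ:stitch}. So more than $k$ rounds are needed with probability at most $(1-p)^k$. Summing over rounds shows that the output distribution is a multiple of $\pi$, and so equals $\pi$. Hence the region is good.

Thus a region with $p > 0$ that is not good is not easy, and has a part (again with $p > 0$) that is not good. If $S$ were not good, repeating this step would give the excluded sequence.
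\end{proof}

\subsection{The Strauss process}

Property (b) holds with $g(x_1, x_2) = \gamma^m$, where $m$ counts the pairs in $x_1 \times x_2$ at distance at most $r$. The empty configuration has density 1, so $p \geq \exp(-\lambda |S|) > 0$. Theorem~\ref{THM:main} therefore applies for all $\lambda$, $r$, and $\gamma \in [0,1]$. The implementation in~\cite{huber2020} treats $B$ as easy when $\lambda |B| \leq 5$ and halves the area at each cut, so Lemma~\ref{LEM:base} applies to it.

\subsection{The Ising model}

Here a region is a set $V$ of vertices of a finite graph, $\mu_V$ is uniform over the colorings of $V$, and $x_1 \cup x_2$ is the combined coloring. For $\beta > 0$, the density $h_V$ has a factor $\exp(-2\beta)$ for each edge within $V$ whose endpoints differ in color. Then (a) holds, and (b) holds with $g$ the product of the factors from edges that cross the cut. Since $h_V > 0$, Theorem~\ref{THM:main} applies. So does Lemma~\ref{LEM:base}, when single vertices are easy and both sides of each cut are nonempty. The number of colors plays no role, so the Potts model is covered as well.

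\section{Conclusion}
\label{SEC:conclusion}

Termination and exactness of stitching are the zero fee and large fee cases of one bound on mean cost. That bound rests only on the change of measure~\eqref{EQ:stitch} and the inequality $(1/p_1 - 1)(1/p_2 - 1) \geq 0$. It also shows that even with the worst adaptive choice of partitions, stitching uses on average fewer than twice as many draws as basic acceptance rejection.

\begin{thebibliography}{10}

\bibitem{strauss1975}
D.~J. Strauss, A model for clustering. Biometrika \textbf{62}, 467--475 (1975).

\bibitem{vonneumann1951}
J.~von Neumann, Various techniques used in connection with random digits. In \emph{Monte Carlo Method}, Applied Mathematics Series 12 (National Bureau of Standards, Washington, D.C., 1951).

\bibitem{kendallm2000}
W.~S. Kendall and J.~M{\o}ller, Perfect simulation using dominating processes on ordered spaces, with application to locally stable point processes. Adv. Appl. Probab. \textbf{32}, 844--865 (2000).

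\bibitem{huber2012}
M.~Huber, Spatial birth-death swap chains. Bernoulli \textbf{18}, 1031--1041 (2012).

\bibitem{guoj2021}
H.~Guo and M.~Jerrum, Perfect simulation of the hard disks model by partial rejection sampling. Ann. Inst. Henri Poincar\'e D \textbf{8}, 159--177 (2021).

\bibitem{huber2020}
M.~Huber, Generating from the Strauss process using stitching. arXiv:2012.08665 (2020).

\bibitem{huber2015}
M.~Huber, \emph{Perfect Simulation} (CRC Press, 2015).

\bibitem{huber2019}
M.~Huber, Designing perfect simulation algorithms using local correctness. arXiv:1907.06748 (2019).

\bibitem{kaminskikmo2016}
B.~L. Kaminski, J.-P. Katoen, C.~Matheja, and F.~Olmedo, Weakest precondition reasoning for expected run-times of probabilistic programs. In \emph{Proc. ESOP} (2016). arXiv:1601.01001.

\bibitem{olmedokkm2016}
F.~Olmedo, B.~L. Kaminski, J.-P. Katoen, and C.~Matheja, Reasoning about recursive probabilistic programs. In \emph{Proc. LICS} (2016). arXiv:1603.02922.

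\end{thebibliography}

\end{document}
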